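\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Multi-marginal optimal plans on closed manifolds that need exponentially many graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many graphs over the first marginal are needed to carry the solutions of the $n$-marginal Monge--Kantorovich problem on a closed manifold. For every cost $\sum_{i<j}w(x_i,x_j)$ with $w$ symmetric and real analytic, we find marginals, the first with a smooth density, and an optimal plan which is not concentrated on fewer than $2^{n-1}$ graphs. If the mixed Hessian of $w$ is invertible at one point, all the marginals can be given smooth densities. On spheres of every dimension the bound is sharp, and is attained by an explicit polynomial. The same construction gives, on any $n$ closed manifolds of equal dimension, a smooth cost whose optimal plan is unique and lies on at most $2^{n-1}$ graphs for all absolutely continuous marginals. Examples with only $n$ graphs show that the lower bound fails without symmetry and, on the circle, without analyticity.
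\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$, $n\geq2$, be closed (compact, connected and boundaryless) manifolds of the same dimension $d\geq1$, carrying Borel probability measures $\mu_1,\dots,\mu_n$. Write $\Pi(\mu_1,\dots,\mu_n)$ for the probability measures on the product with these marginals. For a continuous cost $c$, we are concerned with the minimizers of
\[
\min\Big\{\int c\,d\gamma\ ;\ \gamma\in\Pi(\mu_1,\dots,\mu_n)\Big\}.\qquad\qquad(MK)
\]
We call $c$ a \emph{pair cost} if $c=\sum_{i<j}c_{ij}(x_i,x_j)$. We call it a \emph{symmetric pair cost} if all the $X_i$ are one manifold $X$ and
\begin{equation}\label{cost}
c(x_1,\dots,x_n)=\sum_{i<j}w(x_i,x_j),\qquad w(x,y)=w(y,x).
\end{equation}
The marginals are always allowed to differ.

For $n=2$, no smooth cost on closed manifolds is twisted. McCann and Rifford \cite{MR} showed that whenever the mixed Hessian is invertible at one point, there are absolutely continuous marginals whose optimal plan does not lie on a graph. The loss can be as small as one extra graph: for the squared Euclidean distance on a sphere and absolutely continuous marginals, the solution is unique and lies on two graphs \cite{GM,CMN,AKM}. McCann and Rifford also constructed, on manifolds of arbitrary topology, smooth costs for which the solution is unique for all pairs of densities. Further uniqueness criteria are given in \cite{MoR}.

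For $n\geq3$, the role of the twist is played by the twist on splitting sets of Kim and Pass \cite{KP}. Its relaxation, the $m$-twist on splitting sets \cite{Mo}, places every solution on $m$ graphs when $\mu_1$ is absolutely continuous. Moameni and Pass \cite{MP} proposed this condition as a tool for permutation symmetric costs and verified it for the Coulomb cost on the line. They also gave two examples, each with specific marginals, of a unique solution carried by two graphs. Ahmadpoor and Moameni \cite{AM} later obtained further unique non-graphical solutions by reduction to fewer marginals, and the failure of Monge solutions for the three-marginal Coulomb cost was recently shown in \cite{OA}. On closed manifolds, Monge solutions are known for the barycentric cost of \cite{KP2}, which is not everywhere differentiable. For smooth costs on closed manifolds, we know of no earlier general lower bound beyond two graphs, and of no construction giving uniqueness for all densities when $n\geq3$.

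Our first result shows how small the number $m$ in this theory can be. For \emph{every} real analytic symmetric pair cost on a closed manifold, some optimal plan with smooth first marginal needs $2^{n-1}$ graphs (Theorem \ref{lower}). Under two mild non-degeneracy assumptions, all the marginals have smooth densities and the plan is the only optimizer. The bound cannot be raised. On the sphere $\{(y,s)\in\R^d\times\R:|y|^2+s^2=1\}$, the polynomial
\begin{equation}\label{poly}
w\big((y,s),(y',s')\big)=-y\cdot y'-\frac{(ss')^3}{(12n)^2}
\end{equation}
has all its solutions on $2^{n-1}$ graphs as soon as $\mu_1$ is absolutely continuous (Theorem \ref{upper}).

For repulsive costs with equal marginals, many graphs arise by permuting the coordinates of one solution, as in \cite{CDD}. That argument gives nothing for a cost like \eqref{poly}, whose solution with equal marginals is diagonal. Our graphs have a topological origin instead. The map $y\mapsto D_xw(x,y)$ sends a closed $d$-manifold into a $d$-dimensional vector space, so it has to fold. We show that each new marginal, placed near a suitable fold, doubles the number of graphs.

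Our second result concerns uniqueness. For the cost \eqref{poly} the solution is unique for all absolutely continuous marginals, and a smooth pair cost with this property, and with the same bound on the number of graphs, exists on any $X_1,\dots,X_n$ (Theorem \ref{unique}). For manifolds of equal dimension, this extends the theorem of \cite{MR} to any number of marginals. The cost is that of Gangbo and \'Swi\k{e}ch \cite{GS}, restricted to a thin hypersurface with two sheets. Restricting a quadratic cost to a hypersurface goes back to \cite{GM}, and the idea of reaching other manifolds by collapsing a null set comes from \cite{MR}.

Both hypotheses on $w$ matter. Among pair costs on spheres which need not be symmetric, the least $m$ for which the $m$-twist on splitting sets can hold almost everywhere is exactly $n$ (Proposition \ref{asym}). On the circle there is a $C^\infty$ symmetric pair cost for which $n$ graphs suffice for all absolutely continuous marginals (Example \ref{rhombus}). We do not know whether analyticity is needed when $d\geq2$, or whether the lower bound extends to symmetric costs which are not pair costs.

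Section 2 fixes the terminology. In Section 3 we prove the lower bound, show that it is attained, and examine costs without symmetry. Section 4 treats uniqueness.

\section{Definitions and preliminaries}

We use splitting sets as in \cite{KP,MP}, and a pointwise form of the condition of \cite{Mo}.

\begin{definition}
Let $u_i:X_i\to[-\infty,\infty)$ be Borel functions with $\sum_iu_i(x_i)\leq c(x_1,\dots,x_n)$ everywhere. The set on which equality holds is their contact set, and any subset of a contact set is a splitting set. A $C^1$ cost is $m$-twisted on splitting sets at $x_1$ if, for each $p\in T^*_{x_1}X_1$, no splitting set contains more than $m$ points with first coordinate $x_1$ and $D_{x_1}c=p$.
\end{definition}

\begin{definition}
A plan lies on $m$ graphs if it is concentrated on the union of the graphs of $m$ Borel maps $X_1\to X_2\times\dots\times X_n$. It needs $m$ graphs if it does not lie on $m-1$ graphs.
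\end{definition}

\begin{remark}\label{dual}\rm
Let $c$ be $C^1$. By duality \cite{Ke}, for any marginals there are Lipschitz functions $u_i$ whose contact set carries every optimal plan. If $u_i$ is differentiable at $x_i$, then $D_{x_i}c=Du_i(x_i)$ at all contact points with $i$-th coordinate $x_i$. A Borel set whose fibres over $X_1$ have at most $m$ points is covered by $m$ Borel graphs, by the Lusin--Novikov theorem \cite[Theorem 18.10]{Kec}. Hence, if $\mu_1$ is absolutely continuous and $c$ is $m$-twisted on splitting sets at almost every $x_1$, every optimal plan lies on $m$ graphs. This is the argument behind \cite[Theorem 3.1]{MP}.

Conversely, suppose a plan is concentrated on the contact set of functions $u_i$ which are bounded on the supports of its marginals. Then it is optimal, and every optimal plan with the same marginals is concentrated on that set.
\end{remark}

We shall often use the following facts. On a connected real analytic manifold, the zero set of an analytic function, or of an analytic section of a vector bundle, is either everything or a closed null set. In the second case it is a countable union of analytic submanifolds of positive codimension \cite{BM}.

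\section{Multi-graph solutions}

Two distinct points $a,b\in X$ are called \emph{twins} if $w(\cdot,a)-w(\cdot,b)$ is constant.

\begin{theorem}\label{lower}
Let $X$ be a closed real analytic manifold, let $w$ be symmetric and real analytic on $X\times X$, and let $c$ be given by \eqref{cost}.
\begin{enumerate}
\item There are marginals, with $\mu_1$ having a $C^\infty$ density, and an optimal plan which needs $2^{n-1}$ graphs.
\item If $D^2_{xy}w$ is invertible at some point, all the marginals can be chosen with $C^\infty$ densities.
\item If in addition there are no twins, they can be chosen so that this plan is the only optimizer.
\end{enumerate}
\end{theorem}

The densities are allowed to vanish on open sets. By Remark \ref{dual}, no such cost is $(2^{n-1}-1)$-twisted on splitting sets at almost every $x_1$.

The proof occupies the next three subsections, in which $w$ is as in the theorem. Put
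\[
h_x:X\to T^*_xX,\qquad h_x(y)=D_xw(x,y).
\]
We call $y$ \emph{$x$-regular} if $Dh_x(y)$ is invertible. This relation is symmetric in $x$ and $y$. Let $X_0$ be the open set of those $x$ which have an $x$-regular point, and let $\Sigma=X\setminus X_0$. For $x\in X_0$, the $x$-regular points form an open set of full measure. A \emph{regular pair at $x$} consists of two distinct $x$-regular points $a,b$ with $h_x(a)=h_x(b)$.

\subsection{Finite configurations which produce several graphs}

Fix $x\in X_0$ and write $h=h_x$. For $k\geq2$ and $y=(y_2,\dots,y_k)$, let $f_k(y)=\sum_{2\leq i<j\leq k}w(y_i,y_j)$.

\begin{definition}
A $k$-fan of size $m$ over $x$ is a family $y^1,\dots,y^m\in X^{k-1}$ such that:
\begin{enumerate}
\item[(F1)] all entries $y_i^\ell$ are $x$-regular, and $p=\sum_{i=2}^kh(y_i^\ell)$ does not depend on $\ell$;
\item[(F2)] the entries $y_2^1,\dots,y_2^m$ are distinct;
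\item[(F3)] there are real functions $u_i$ on $Y_i=\{y_i^1,\dots,y_i^m\}$ such that the slack $f_k-\sum_iu_i$ is zero at each $y^\ell$ and positive at all other points of $Y_2\times\dots\times Y_k$.
\end{enumerate}
\end{definition}

For example, a regular pair is a $2$-fan of size two.

\begin{remark}\label{move}\rm
(a) Suppose (F3) holds and, for some index $i$, the $m$ entries $y_i^\ell$ are distinct. Then (F3) survives small displacements of the points of $Y_2,\dots,Y_k$. Indeed, a small change of $u_i$ restores the $m$ equalities, and the strict inequalities persist.

(b) Since $h$ is a local diffeomorphism at $y_2^\ell$, a small error in (F1) can be corrected by moving the $y_2^\ell$. In the same way we may vary $p$, keeping all entries with $i\geq3$ fixed. Each $y_2^\ell$ is then a local diffeomorphism of $p$, so we can make each $y_2^\ell$ avoid a prescribed nowhere dense set.

(c) Appending the same $x$-regular point $z$ to every $y^\ell$ turns a $k$-fan into a $(k+1)$-fan. One adds $w(\cdot,z)$ to each $u_i$ and puts $u_{k+1}(z)=0$.
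\end{remark}

\begin{lemma}\label{real}
If there is an $n$-fan of size $m$, there are marginals with $C^\infty$ densities whose optimal plan is unique and needs $m$ graphs.
\end{lemma}

\pf Put $y_1^\ell=x$, $Y_1=\{x\}$ and $I=\{1,3,4,\dots,n\}$. All entries belong to $X_0$, so by Remark \ref{move}(b) we may assume that $y_2^\ell$ is $y_i^\ell$-regular for every $i\in I$. Set $u_1(x)=0$ and add $w(x,\cdot)$ to the other $u_i$. The slack in (F3) is then $c-\sum_iu_i$.

For each $i$, choose disjoint closed coordinate balls centred at the points of $Y_i$. For $i\geq3$, extend $u_i$ as a constant on each ball. Extend $u_1$ as the affine function with differential $p$. Write $\omega=(x_i)_{i\in I}$, $\omega^\ell=(y_i^\ell)_{i\in I}$ and
\[
G(x_2,\omega)=c(x_1,\dots,x_n)-\sum_{i\in I}u_i(x_i).
\]
If the balls are small, (F3) gives $G(x_2,\omega)>G(x_2,\omega^\ell)$ whenever $x_2$ is in the ball around $y_2^\ell$ and $\omega$ is in a product of balls whose centre is not $\omega^\ell$.

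For $\delta>0$ and $i\in I$, put $\tilde u_i(x_i)=u_i(x_i)-|x_i-a|^2/(2\delta)$ on the ball with centre $a$. On the balls around the points of $Y_2$, put
\[
\tilde u_2(x_2)=\min_\omega\Big(c-\sum_{i\in I}\tilde u_i\Big).
\]
All these functions are $-\infty$ outside their balls.

Let $x_2$ be in the ball around $y_2^\ell$. The minimum can only be attained in the product of balls centred at $\omega^\ell$. For small $\delta$, the function being minimized is strictly convex there and large on the boundary. It therefore has a single minimizer $\omega^\ell+\delta\xi$, which solves
\[
\xi=-D_\omega G(x_2,\omega^\ell+\delta\xi).
\]
By the implicit function theorem, $\xi=(\xi_i)_{i\in I}$ is smooth in $(x_2,\delta)$ up to $\delta=0$. At $(x_2,\delta)=(y_2^\ell,0)$ we have $\xi_1=0$ by (F1), and each $D_{x_2}\xi_i=-D^2_{xy}w(y_i^\ell,y_2^\ell)$ is invertible. So for small fixed $\delta>0$ there is a point near $y_2^\ell$ at which $\xi_1=0$ and every $\xi_i(\cdot,\delta)$ is a local diffeomorphism.

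Inverting $x_2\mapsto x+\delta\xi_1$, we obtain maps $T^1,\dots,T^m$ from a common neighbourhood $U$ of $x$ to $X^{n-1}$. Their graphs are disjoint and lie in the contact set of the $\tilde u_i$, and each component of each $T^\ell$ is a diffeomorphism onto its image. Let $\mu_1$ have a smooth density compactly supported in $U$. The plan $\frac1m\sum_\ell(\mathrm{Id}\times T^\ell)_\#\mu_1$ has smooth marginal densities, is optimal, and needs $m$ graphs. It is the only optimizer because the contact set is a graph over $x_2$.\done

For $x$-regular points $y,z$ and $p\in T_x^*X$, set
\[
B_{y,z}(p)=D^2_{yz}w(y,z)\big[Dh(y)^{-1}p,\,Dh(z)^{-1}p\big].
\]
The following condition is a weak form of the three-marginal differential condition used in \cite{P,MP}:
\[
B_{y,z}(p)\leq0\quad\text{for all }x\in X_0,\text{ all $x$-regular }y,z,\text{ and all }p.\qquad(S)
\]

\begin{lemma}\label{sign}
If $(S)$ fails, there are $3$-fans of every size.
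\end{lemma}

\pf Let $B_{y,z}(p)>0$. Define arcs through $y$ and $z$ by $h(y(t))=h(y)+tp$ and $h(z(t))=h(z)-tp$. The function $W(t,t')=w(y(t),z(t'))$ satisfies $\partial_1\partial_2W<0$ near the origin. With $u_2(y(t))=\int_0^t\partial_1W(s,s)\,ds$ and $u_3(z(t))=W(t,t)-u_2(y(t))$, the slack at $(y(t),z(t'))$ is
\[
\int_{t'}^t\big[\partial_1W(s,t')-\partial_1W(s,s)\big]\,ds.
\]
It is positive for small $t\neq t'$. So any finite family of points $(y(t),z(t))$ with $t$ small is a fan.\done

\subsection{The cost near a fold}

Let $x\in X_0$ and $h=h_x$. We call $z$ a \emph{fold point} of $h$ if there are analytic coordinates $(\eta,s)\in\R^{d-1}\times\R$ centred at $z$, and analytic coordinates near $h(z)$, in which
\begin{equation}\label{fold}
h(\eta,s)=(\eta,s^q),\qquad q\geq2\text{ even}.
\end{equation}
The \emph{conormal} $\nu$ at $z$ is the differential at $h(z)$ of the last target coordinate. It is a nonzero linear functional on $T_x^*X$. Note that $(\eta,s)$ and $(\eta,-s)$ form a regular pair for small $s\neq0$.

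\begin{lemma}\label{folds}
For each nonzero $p\in T_x^*X$ there is a fold point of $h$ with $\nu(p)\neq0$. In particular, $h$ has $d$ fold points with linearly independent conormals.
\end{lemma}

\pf The critical set of $h$ is a countable union of analytic submanifolds $M$ of dimension at most $d-1$. Discard those of dimension less than $d-1$. From the others, discard the points at which $h|_M$ is not an immersion. By the area formula, the image of the discarded set is $\mathcal H^{d-1}$-null.

Near a remaining point, choose target coordinates in which the image of a small piece of $M$ is the hyperplane where the last coordinate vanishes. The first $d-1$ components of $h$, together with a defining function $s$ of $M$, form a chart. In this chart $h(\eta,s)=(\eta,s^q\theta(\eta,s))$, with $\theta$ analytic and $\theta(\cdot,0)\not\equiv0$. Here $q$ is finite because regular points are dense, and $q\geq2$ because $M$ is critical. Discard also the zeros of $\theta(\cdot,0)$, which form an $\mathcal H^{d-1}$-null set. At the other points, replacing $s$ by $s|\theta|^{1/q}$ and changing a sign if necessary gives $h=(\eta,s^q)$.

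Almost every line parallel to $p$ misses the image of all the discarded points. By Sard's theorem, almost every such line is also transversal to $h|_M$ for each $M$ of dimension $d-1$. The compact set $h(X)$ has interior points, so it meets a line with both properties. Let $h(z)$ be the last point of $h(X)$ on this line. Since $h$ is not open at $z$, the point $z$ is critical and its exponent $q$ is even. Transversality gives $\nu(p)\neq0$.\done

In a chart \eqref{fold}, with $\eta$ ranging over a ball, write the Taylor expansion
\[
w\big(y,(\eta,s)\big)=\sum_{i\geq0}g_i(y,\eta)s^i,\qquad y\in X.
\]
Let $\kappa$ be the least $i\geq1$ with $D_yg_i\not\equiv0$. The covector $D_yg_i(x,\eta)$ is the coefficient of $s^i$ in $h(\eta,s)$. It is zero for $1\leq i<q$ and nonzero for $i=q$, so $\kappa\leq q$.

We call the fold point $z=(\eta,0)$ \emph{good} if $g_\kappa(\cdot,\eta)$ is not constant. Good points are open and dense in $\{s=0\}$. At a good point we define functions on $X$ by
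\[
\rho_\alpha=\partial_{\eta_\alpha}g_0(\cdot,\eta)\quad(1\leq\alpha<d),\qquad\rho_d=g_\kappa(\cdot,\eta),
\]
and we let $E(z)$ be the space of $1$-forms spanned by $D\rho_1,\dots,D\rho_d$.

\begin{lemma}\label{expand}
Assume $(S)$, and let $z$ be a good fold point of $h_x$. Then:
\begin{enumerate}
\item $\kappa$ is even, and $\Sigma$ coincides with $\{s=0\}$ in the chart;
\item for almost every $y$, the covector $D(\nu\circ h_x)(y)$ is a linear combination of $D\rho_1(y),\dots,D\rho_d(y)$;
\item $E(z)$ depends only on $z$, and not on $x$ or on the chart.
\end{enumerate}
\end{lemma}

\pf The covectors $D\rho_\alpha(x)=\partial_{\eta_\alpha}h(\eta,0)$, $\alpha<d$, form a basis of $\ker\nu$. If $\kappa=q$, then $\kappa$ is even and $D\rho_d(x)\notin\ker\nu$. The $D\rho_\alpha(y)$ are then a basis at $y=x$, hence at almost every $y$, and assertion 2 follows.

Suppose $\kappa<q$. For almost every $y$, the functional $\beta=D\rho_d(y)Dh(y)^{-1}$ is defined and nonzero. The $\eta$-components of $Dh(\eta,s)^{-1}p$ stay bounded as $s\to0$, and its $s$-component is $(\nu(p)+O(s))/(qs^{q-1})$. Also $D_y\partial_sw=\kappa s^{\kappa-1}D\rho_d(y)+O(s^\kappa)$. Therefore
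\[
\lim_{s\to0}s^{q-\kappa}B_{y,(\eta,s)}(p)=\frac\kappa q\,\beta(p)\nu(p).
\]
If $\kappa$ were odd, $(S)$ applied for both signs of $s$ would give $\beta\nu\equiv0$, which is impossible. So $\kappa$ is even and $\beta(p)\nu(p)\leq0$ for all $p$. This forces $\beta$ to be a nonzero multiple of $\nu$, and assertion 2 follows again.

In both cases $\kappa\geq2$, so $D_y\partial_sw$ vanishes on $\{s=0\}$ for all $y$. Thus $\{s=0\}\subset\Sigma$. Points with $s\neq0$ are $x$-regular and so belong to $X_0$. This proves assertion 1.

The forms $D\rho_1,\dots,D\rho_d$ are linearly independent. We have seen this if $\kappa=q$. If $\kappa<q$, the first $d-1$ of them are independent at $x$, while $D\rho_d$ vanishes at $x$ but not identically. Now for $z'\in X_0$ consider the $d$-dimensional space of $1$-forms
\[
E(z')=\big\{D_y\partial_vw(\cdot,z')\ ;\ v\in T_{z'}X\big\},
\]
which involves no choices. In the chart it has the basis $D_y\partial_{\eta_\alpha}w$, $\alpha<d$, and $\kappa^{-1}s^{1-\kappa}D_y\partial_sw$. As $z'\to z$, this basis converges uniformly on $X$ to $D\rho_1,\dots,D\rho_d$. Hence $E(z)$ is the limit of the spaces $E(z')$, which proves assertion 3.\done

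One exceptional situation will be treated separately:
\[
\begin{array}{l}
\text{there is a diffeomorphism $\iota:V\to V'$ between disjoint nonempty}\\
\text{open sets such that $a$ and $\iota(a)$ are twins for all $a\in V$.}
\end{array}\qquad(T)
\]
Every regular pair at $x$ belongs to a family $(a,\iota(a))$ of regular pairs at $x$, with $\iota$ a local diffeomorphism. So if $(T)$ fails, every regular pair at $x$ is a limit of regular pairs at $x$ which are not twins.

\begin{lemma}\label{start}
Assume that $X_0\neq\emptyset$, that $(S)$ holds and that $(T)$ fails. Then there are $x\in X_0$, a regular pair $a,b$ at $x$, an analytic function $\rho$ on $X$ with $\rho(a)\neq\rho(b)$, an even integer $\kappa\geq2$, and an embedded arc $\zeta$ with the following properties. For small $s\neq0$, the points $\zeta(s),\zeta(-s)$ form a regular pair at $x$. For some function $K$, uniformly in $y\in X$,
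\begin{equation}\label{arc}
w(y,\zeta(s))=w(y,\zeta(0))+K(s)+s^\kappa\rho(y)+O(|s|^{\kappa+1}).
\end{equation}
\end{lemma}

\pf We claim that, for some $x\in X_0$ and some good fold point of $h_x$, one of the functions $\rho_\alpha$ takes different values at the two points of a regular pair at $x$. Suppose not.

Fix a countable dense subset $\Sigma'$ of $\Sigma$, and let $x\in X_0$. By Lemma \ref{folds} and Lemma \ref{expand}(1), $h_x$ has good fold points $z_1,\dots,z_d\in\Sigma'$ with independent conormals. Let $F$ be a map from $X$ to a Euclidean space whose components are primitives of a basis of $E(z_1)+\dots+E(z_d)$. By Lemma \ref{expand}(2), $F$ is an immersion almost everywhere. By our supposition, $F$ identifies the two points of every regular pair at $x$. By Lemma \ref{expand}(3), $F$ can be chosen to depend only on $(z_1,\dots,z_d)$. Thus only countably many maps $F$ occur as $x$ ranges over $X_0$.

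For each such $F$, let $C_F$ be the null set on which it is not an immersion. The set $F(C_F)$ is $\mathcal H^d$-null, and $F$ is locally bi-Lipschitz off $C_F$. Hence $N_F=F^{-1}(F(C_F))$ is null. For $a\notin N_F$, the fibre of $F$ through $a$ is compact and discrete, hence finite.

Take a regular pair $a_0,b_0$ at some $x_0\in X_0$. The implicit function theorem gives a smooth map $b(x,a)$, on a product $U\times V$ of connected neighbourhoods of $x_0$ and $a_0$, such that $a,b(x,a)$ is a regular pair at $x$. If $a\notin\bigcup_FN_F$, the continuous map $x\mapsto b(x,a)$ takes countably many values, so it is a constant $b$. Then $w(\cdot,a)-w(\cdot,b)$ has zero differential on $U$, and is constant on $X$ by analyticity. Thus $a$ and $b(x_0,a)$ are twins for almost every $a\in V$, and by continuity for every $a\in V$. After shrinking $V$ this is $(T)$, a contradiction. The claim is proved.

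Centre the chart at the good point given by the claim. The functions $\rho_d+\sum_{\alpha<d}\xi_\alpha\rho_\alpha$, $\xi\in\R^{d-1}$, have the same linear span as the $\rho_\alpha$. One of them, which we call $\rho$, therefore separates the regular pair. Put $\zeta(s)=(s^\kappa\xi,s)$. Since $\kappa$ and $q$ are even, $h_x(\zeta(s))=h_x(\zeta(-s))$. Since $g_1,\dots,g_{\kappa-1}$ do not depend on $y$, Taylor's formula gives \eqref{arc}.\done

\subsection{Doubling the number of graphs}

Keep the assumptions and the objects of Lemma \ref{start}, and write $h=h_x$. On the $x$-regular points define
\[
\Lambda(y)=D\rho(y)Dh(y)^{-1}.
\]
The level sets of $\Lambda$ are nowhere dense. Indeed, if $\Lambda=\Lambda_0$ on an open set, then $\rho-\Lambda_0\circ h$ is constant on $X$, and this contradicts $\rho(a)\neq\rho(b)$.

We call a $k$-fan over $x$ \emph{separated} if the numbers $R_\ell=\sum_{i=2}^k\rho(y_i^\ell)$ are distinct. The pair $a,b$ is a separated $2$-fan of size two.

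\begin{lemma}\label{double}
If there is a separated $k$-fan of size $m$ over $x$, there is a separated $(k+1)$-fan of size $2m$ over $x$.
\end{lemma}

\pf \emph{Step 1. We attach a regular pair to each point of the fan.} Choose $C>\max_\ell R_\ell$. For small $\delta>0$ put
\[
s_\ell=\delta(C-R_\ell)^{1/\kappa},\qquad z_\ell^\pm=\zeta(\pm s_\ell).
\]
These are $2m$ distinct $x$-regular points, and $h(z_\ell^+)=h(z_\ell^-)\to h(\zeta(0))$ as $\delta\to0$. Move each $y_2^\ell$ by $o(1)$ so that the $2m$ points $(y^\ell,z_\ell^\pm)$ satisfy (F1), and readjust $u_2$ as in Remark \ref{move}(a). The slack $\sigma$ of $f_k$ then vanishes at the $y^\ell$. Elsewhere on $Y=Y_2\times\dots\times Y_k$ it exceeds a positive constant independent of $\delta$. We continue to write $R_\ell$ for the values before the move.

Add $w(\cdot,\zeta(0))$ to each $u_i$, and add a further $\delta^\kappa(CR_j-R_j^2/2)$ to $u_2(y_2^j)$ for $1\leq j\leq m$. Consider on $Y$ the function
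\[
y\mapsto f_{k+1}(y,z_\ell^\pm)-\sum_{i=2}^ku_i(y_i)-(k-1)K(\pm s_\ell).
\]
By \eqref{arc} it equals $\sigma(y)+O(\delta^\kappa)$. Since $\kappa$ is even, its value at $y^j$ is, for either sign,
\[
\delta^\kappa\Big[(C-R_\ell)R_j-CR_j+\frac{R_j^2}2+o(1)\Big]
=\frac{\delta^\kappa}2\Big[(R_j-R_\ell)^2-R_\ell^2+o(1)\Big].
\]
For small $\delta$, its only minimum point is therefore $y^\ell$. Fix such a $\delta$, and define $u_{k+1}(z_\ell^\pm)$ so that the slack vanishes at $(y^\ell,z_\ell^\pm)$. The $2m$ points now satisfy (F1) and (F3). Their last entries are distinct, so Remark \ref{move}(a) applies to them.

\emph{Step 2. We restore} (F2). Since $(T)$ fails, we can move each pair $z_\ell^\pm$ to a nearby regular pair which are not twins, correcting (F1) by means of $y_2^\ell$. The function $\phi_\ell=w(\cdot,z_\ell^-)-w(\cdot,z_\ell^+)$ then has a nowhere dense critical set. By varying $p$ we may assume that $D\phi_\ell(y_2^\ell)\neq0$. In a chart, choose $v_\ell$ with $D\phi_\ell(y_2^\ell)v_\ell<0$.

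For small $\theta>0$, modify the point $(y^\ell,z_\ell^-)$ as follows. Replace $y_2^\ell$ by $\hat y_\ell=y_2^\ell+\theta v_\ell$, and replace $z_\ell^-$ by the point $\hat z_\ell=z_\ell^-+O(\theta)$ which preserves (F1). Leave $(y^\ell,z_\ell^+)$ unchanged. Then
\begin{align*}
\Delta_\ell&:=w(y_2^\ell,\hat z_\ell)+w(\hat y_\ell,z_\ell^+)-w(y_2^\ell,z_\ell^+)-w(\hat y_\ell,\hat z_\ell)\\
&=-\theta D\phi_\ell(y_2^\ell)v_\ell+O(\theta^2)>0.
\end{align*}
Write $[y,z]_\ell=(y,y_3^\ell,\dots,y_k^\ell,z)$. Define $u_2(\hat y_\ell)$ so that the slack at $[\hat y_\ell,z_\ell^+]_\ell$ is $\Delta_\ell/2$. Then define $u_{k+1}(\hat z_\ell)$ so that the slack at $[\hat y_\ell,\hat z_\ell]_\ell$ is zero. The slack at $[y_2^\ell,z_\ell^+]_\ell$ is still zero, so the slack at $[y_2^\ell,\hat z_\ell]_\ell$ is $\Delta_\ell/2$.

As $\theta\to0$, the two new values tend to $u_2(y_2^\ell)$ and $u_{k+1}(z_\ell^-)$. At every point of the new product other than the $4m$ points just listed, the slack therefore tends to a positive limit. For small $\theta$ we have a $(k+1)$-fan of size $2m$, which we again denote by $(y^\ell)$.

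\emph{Step 3. We make the new fan separated.} By Remark \ref{move}(b) we may assume $\Lambda(y_2^\ell)\neq\Lambda(y_{k+1}^\ell)$ for all $\ell$. The entries with index $2$ are distinct, and so are those with index $k+1$. For each $\ell$ separately, we may therefore add a small covector $p_\ell$ to $h(y_2^\ell)$ and subtract it from $h(y_{k+1}^\ell)$, and still have a fan. This changes $R_\ell$ by
\[
\big(\Lambda(y_2^\ell)-\Lambda(y_{k+1}^\ell)\big)p_\ell+O(|p_\ell|^2)
\]
and leaves the other $R_j$ fixed. So the $2m$ numbers $R_\ell$ can be made distinct.\done

\noindent\textbf{Proof of Theorem \ref{lower}.} We distinguish three cases.

\emph{Case 1: $X_0\neq\emptyset$ and $(T)$ fails.} There is an $n$-fan of size $2^{n-1}$. For $n=2$ it is a regular pair, which exists by Lemma \ref{folds}. For $n\geq3$ it is given by Lemma \ref{sign} and Remark \ref{move}(c) if $(S)$ fails, and by Lemmas \ref{start} and \ref{double} if $(S)$ holds. Lemma \ref{real} now gives smooth densities and a unique optimizer which needs $2^{n-1}$ graphs. This case includes assertion 3.

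\emph{Case 2: $(T)$ holds.} Let $\pi:V\cup V'\to V$ be the identity on $V$ and $\iota^{-1}$ on $V'$. There is a smooth function $\beta$ on $V\cup V'$ with $w(\cdot,a)=w(\cdot,\pi a)+\beta(a)$. On $(V\cup V')^n$ we thus have
\[
c(x_1,\dots,x_n)=c(\pi x_1,\dots,\pi x_n)+(n-1)\sum_i\beta(x_i).
\]
So a plan compactly supported in this set is optimal whenever its image under $(\pi,\dots,\pi)$ is. Start from an optimal plan whose marginals have smooth densities compactly supported in $V$. Apply $\iota$ to each of $x_2,\dots,x_n$ independently with probability $1/2$. The resulting plan is optimal and has smooth marginal densities. Its conditional law given $x_1$ charges $2^{n-1}$ disjoint sets, so it needs $2^{n-1}$ graphs. Cases 1 and 2 together prove assertion 2.

\emph{Case 3: $X_0=\emptyset$.} Let $r<d$ be the largest rank of $D^2_{xy}w$. We work near a point where it is attained, so that the rank is constant. After subtracting functions of one variable, we can choose coordinates $x=(x',x'')$ and $y=(y',y'')$ in $\R^r\times\R^{d-r}$ such that $w=-x'\cdot y'$ up to third order terms. Minimizing over small $y'$, define
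\[
u(x)=\min_{y'}\Big[w(x,(y',0))+\tfrac12|y'|^2\Big]=-\tfrac12|x'|^2+O(|x|^3).
\]
This function is smooth near $0$, and $Du(x)=h_x(\bar y(x))$, where $\bar y(x)$ is the minimizing point $(y',0)$.

Near the origin, $w(x,y)-u(x)$ is strictly convex in $x'$. Its minimizer is a smooth function of $(x'',y)$, equal to $y'$ to first order. Let $M$ be the graph of this function. It has dimension $2d-r>d$, and its projections to $x$ and to $y$ are submersions near the origin.

On $M$, the covectors $h_x(y)$ and $h_x(\bar y(x))$ have the same $x'$-components. Because $h_x$ has constant rank $r$, these components locally determine the remaining ones. So $D_x(w-u)=0$ on $M$, and $\min_{x'}(w-u)$ is a function $v(y)$ of $y$ alone. Locally, $M$ is thus the contact set of $u$ and $v$. A smooth probability density on $M$, supported near the origin, defines an optimal two-marginal plan for $w$. This plan has smooth marginal densities and non-atomic conditional laws given $x$. Taking $\mu_3,\dots,\mu_n$ to be Dirac masses, we obtain a solution of $(MK)$ which does not lie on any finite number of graphs.\done

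\subsection{A cost attaining the bound}\label{thin}

Put $L=1/(8n)$. Let $\tau:\R^d\to[0,\infty)$ be $L$-Lipschitz, and let
\[
\Gamma=\{(y,t)\in\R^d\times\R\ ;\ |t|=\tau(y)\}.
\]
We call a smooth map $e=(y,t):X\to\R^{d+1}$ with values in $\Gamma$ \emph{admissible} if there is an open set $\Omega\subset X$ of full measure on which $e$ is injective, $y$ is a local diffeomorphism and $t\neq0$. Given admissible maps $e_i$ on $X_i$, with sets $\Omega_i$, we consider
\begin{equation}\label{gs}
c(x_1,\dots,x_n)=-\sum_{i<j}e_i(x_i)\cdot e_j(x_j).
\end{equation}
The cost \eqref{poly} is of this form, with
\begin{equation}\label{saucer}
e(y,s)=\Big(y,\frac{s^3}{12n}\Big),\qquad\tau(y)=\frac{(1-|y|^2)_+^{3/2}}{12n},\qquad\Omega=\{s\neq0\}.
\end{equation}

For $x=(x_1,\dots,x_n)$ write $e_i(x_i)=(y_i,t_i)$ and $Z(x)=\sum_ie_i(x_i)=(H(x),T(x))$. We define a strict partial order by
\[
x\prec x'\iff T(x')>T(x)\ \text{ and }\ |H(x')-H(x)|\leq L\big(T(x')-T(x)\big).
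\]

Let $x,x'$ belong to a splitting set, and put $v_i=e_i(x_i')-e_i(x_i)=(a_i,b_i)\in\R^d\times\R$. Exchanging $x_i$ and $x_i'$ cannot lower the sum of the two costs. This says that
\begin{equation}\label{mono}
|v_i|^2\leq v_i\cdot\big(Z(x')-Z(x)\big).
\end{equation}
If $x\prec x'$ and $\lambda=T(x')-T(x)$, we deduce that $|v_i|\leq|Z(x')-Z(x)|\leq2\lambda$ and
\begin{equation}\label{step0}
|a_i|^2+b_i^2\leq\lambda(b_i+L|a_i|).
\end{equation}
Since $|a_i|^2-L\lambda|a_i|\geq-L^2\lambda^2/4$ and $\sum_ib_i=\lambda$, we obtain
\begin{equation}\label{step}
|a_i|\leq2\lambda,\qquad b_i\geq-\frac{L^2\lambda}4,\qquad\max_ib_i\geq\frac\lambda n.
\end{equation}

\begin{lemma}\label{compare}
Let $x,x'$ belong to a splitting set, with $x_i=x_i'\in\Omega_i$ and $D_{x_i}c(x)=D_{x_i}c(x')$. Then $x\prec x'$, or $x'\prec x$, or $e_j(x_j)=e_j(x_j')$ for all $j$.
\end{lemma}

\pf The vector $(\Delta H,\Delta T)=Z(x')-Z(x)$ is orthogonal to the range of $De_i(x_i)$. This range is the graph of a linear functional on $\R^d$ of norm at most $L$. Hence $|\Delta H|\leq L|\Delta T|$. If $\Delta T\neq0$ the points are comparable. Otherwise $Z(x')=Z(x)$, and \eqref{mono} gives $v_j=0$ for all $j$.\done

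\begin{lemma}\label{chain}
Let $x^0\prec\dots\prec x^N$ be a chain in a splitting set. Let $r$ be the number of indices $i$ for which $t_i$ takes both positive and negative values along the chain. Then $N+1\leq2^r$.
\end{lemma}

\pf We use induction on $N$, the case $N=0$ being trivial. Put $\lambda=T(x^N)-T(x^0)$ and choose $i$ with $t_i^N-t_i^0\geq\lambda/n$. By \eqref{step}, any two of the points $y_i^k$ are within $2\lambda$ of each other. Any two of the numbers $|t_i^k|=\tau(y_i^k)$ therefore differ by at most $2L\lambda=\lambda/(4n)$. It follows that $t_i^0<0<t_i^N$. One of these two numbers has modulus at least $\lambda/(2n)$, so $|t_i^k|\geq\lambda/(4n)$ for all $k$.

A step from $t_i>0$ to $t_i<0$ would have $b_i\leq-\lambda/(2n)<-L^2\lambda/4$, which \eqref{step} forbids. So $t_i$ changes sign exactly once. Cut the chain at that step. In each of the two pieces at most $r-1$ indices take both signs, so each piece has at most $2^{r-1}$ points.\done

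\begin{theorem}\label{upper}
On the sphere $S^d$, the cost given by \eqref{cost} and \eqref{poly} is $2^{n-1}$-twisted on splitting sets at every $x_1$ off the equator $\{s=0\}$. If $\mu_1$ is absolutely continuous, every optimal plan lies on $2^{n-1}$ graphs. For suitable $C^\infty$ densities, the optimal plan is unique and needs $2^{n-1}$ graphs.
\end{theorem}

\pf The map $e$ in \eqref{saucer} is injective on $S^d$. By Lemma \ref{compare}, the points of a splitting set with given $x_1\in\Omega$ and given $D_{x_1}c$ form a chain. Along it $t_1$ is constant, so Lemma \ref{chain} allows at most $2^{n-1}$ points. The second assertion follows from Remark \ref{dual}.

The mixed Hessian of $w$ is invertible when both variables are at a pole. There are no twins, because $e$ is injective and its image lies in no affine hyperplane. Theorem \ref{lower}(3) gives the last assertion.\done

\subsection{Pair costs without symmetry}

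If the variables may play different roles, the best twist number on spheres drops from $2^{n-1}$ to $n$.

\begin{proposition}\label{asym}
\begin{enumerate}
\item A $C^1$ pair cost on closed $d$-manifolds is not $(n-1)$-twisted on splitting sets at any point $x_1$.
\item On $(S^d)^n$, the polynomial pair cost
\[
-\sum_{1\leq i<j\leq n}y_i\cdot y_j-\frac1{(12n)^2}\sum_{2\leq i<j\leq n}(s_is_j)^3
\]
is $n$-twisted on splitting sets at every $x_1$ off the equator.
\end{enumerate}
\end{proposition}

\pf By invariance of domain, the continuous map $D_{x_1}c_{1i}(x_1,\cdot)$ on $X_i$ takes the same value at two distinct points $a_i,b_i$. So $D_{x_1}c$ is constant on $\{x_1\}\times\prod_{i\geq2}\{a_i,b_i\}$. Identify this set with $\{0,1\}^{n-1}$. The affine functions lying below $c$ on it form a nonempty polyhedron in an $n$-dimensional space, and this polyhedron contains no line. At a vertex, at least $n$ of the constraints are equalities. An affine function is a sum of functions of single coordinates, so the corresponding points form a splitting set. This proves assertion 1.

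The cost in assertion 2 has the form \eqref{gs}, with $e_1=(y,0)$ and the other $e_i$ as in \eqref{saucer}. Thus \eqref{mono} still holds. Take two distinct points of a splitting set with the same $x_1$, off the equator, and the same $D_{x_1}c$. They have the same $H$, and hence different $T$ by \eqref{mono}. Order them so that $\lambda=\Delta T>0$. In the notation of Subsection \ref{thin}, $|a_i|^2+b_i^2\leq\lambda b_i$. So $|a_i|\leq\lambda$ and no $t_i$ decreases. Some $i\geq2$ has $b_i\geq\lambda/n>L|a_i|$, and this $t_i$ must pass from negative to positive. The number of indices $i\geq2$ with $t_i>0$ is therefore different at the two points. This number has only $n$ possible values.\done

\section{Uniqueness issues}

Although the costs \eqref{gs} can split mass among exponentially many graphs, they determine the splitting completely.

\begin{theorem}\label{unique}
Let $X_1,\dots,X_n$ be any closed smooth manifolds of the same dimension. There is a $C^\infty$ pair cost such that, for all absolutely continuous $\mu_1,\dots,\mu_n$, the problem $(MK)$ has exactly one solution, and this solution lies on $2^{n-1}$ graphs over each of the $n$ variables. If the manifolds coincide, the cost can be taken symmetric. Every cost \eqref{gs} built from admissible maps has this uniqueness property and this bound, and in particular \eqref{poly} does.
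\end{theorem}

We postpone the proof to Subsection \ref{last}. We first give an example, which shows that for $n\geq3$ real analyticity cannot be replaced by smoothness in Theorem \ref{lower}.

\begin{example}\label{rhombus}\textbf{(A smooth symmetric cost with $n$ graphs)} \rm
Let $X=S^1$ and $\tau(y)=L(1-|y|)_+$. Let $e$ be a $C^\infty$ homeomorphism of $S^1$ onto the rhombus $\{|y|\leq1,\ |t|=\tau(y)\}$ whose derivative vanishes only at the four corners. It is admissible, with $\Omega$ the complement of these four points. Put $w(x,x')=-e(x)\cdot e(x')$.

Let $x\prec x'$ be points of a splitting set contained in $\Omega^n$. Here $\lambda\leq2nL=1/4$, so $|a_i|\leq1/2$. If $t_i>0>t_i'$, then \eqref{step0} gives
\[
2-|y_i|-|y_i'|\leq|y_i-y_i'|.
\]
When $y_i$ and $y_i'$ have the same sign, this contradicts $|y_i|,|y_i'|<1$. When they have opposite signs, it contradicts $|a_i|\leq1/2$. So no $t_i$ passes from positive to negative. On the other hand, some index has $b_i\geq\lambda/n>L|a_i|$, and this $t_i$ passes from negative to positive. A chain with fixed $x_1$ thus has at most $n$ points.

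By Remark \ref{dual}, Lemma \ref{compare} and Theorem \ref{unique}, for all absolutely continuous marginals the optimal plan is unique and lies on $n$ graphs.
\end{example}

\subsection{Measures determined by their marginals}\label{last}

The criterion below removes the points of a support in layers. It is in the spirit of the numbered limb systems of \cite{HW,AKM} and of \cite[Theorem 4.1]{MP}, but any of the $n$ marginals may be used at each point. By an \emph{$i$-fibre} of a set $S$ we mean the set of its points with a given $i$-th coordinate.

\begin{proposition}\label{peel}
Let $S\subset X_1\times\dots\times X_n$ be $\sigma$-compact, and let $\prec$ be a strict partial order on $S$ with $\sigma$-compact graph. Assume that:
\begin{enumerate}
\item[(i)] for each $i$, every $i$-fibre of $S$ is a chain;
\item[(ii)] the chains in $S$ have bounded length;
\item[(iii)] every $x\in S$ is the least element of its $i$-fibre for some $i$.
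\end{enumerate}
Then two probability measures concentrated on $S$ with the same marginals are equal.
\end{proposition}

\pf Let $\sigma$ be their difference. Let $S_k$ be the set of points which are the least element of some chain with $k$ elements. These sets are $\sigma$-compact and decreasing, $S_1=S$, and $S_k$ is empty for large $k$. Let $A_i$ be the set of least elements of $i$-fibres. By (i), $S\setminus A_i$ is a projection of a $\sigma$-compact set, so $A_i$ is Borel. By (iii), the $A_i$ cover $S$.

We show by induction that $\sigma$ vanishes on all Borel subsets of $S\setminus S_k$. This is trivial for $k=1$. Assume it for $k$, and let $B\subset A_i\cap(S_k\setminus S_{k+1})$ be compact. Write $\pi_i$ for the $i$-th projection. A point of $S\cap\pi_i^{-1}(\pi_iB)$ outside $B$ lies above a point of $B$, and so does not belong to $S_k$. Hence
\[
\sigma(B)=\sigma\big(\pi_i^{-1}(\pi_iB)\big)=0,
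\]
because the $i$-th marginal of $\sigma$ is zero. By inner regularity, $\sigma$ vanishes on all Borel subsets of $S_k\setminus S_{k+1}$. This completes the induction.\done

The next lemma supplies hypothesis (iii).

\begin{lemma}\label{least}
Let $S$ be a splitting set for a cost \eqref{gs} built from admissible maps, and let $x\in S$. There is an index $i$ such that no $x'\in S$ satisfies both $x'\prec x$ and $x_i'=x_i$.
\end{lemma}

\pf Suppose that for each $i$ there is $x^i\in S$ with $x^i\prec x$ and $x_i^i=x_i$. Put $V_i=Z(x)-Z(x^i)$, and let $\lambda_i>0$ be its last component. Choose $i$ for which $\lambda=\lambda_i$ is smallest. By \eqref{step} there is an index $j$ such that $v=e_j(x_j)-e_j(x_j^i)=(a,b)$ satisfies $b\geq\lambda/n$ and $|a|\leq2\lambda$. In particular $b\geq L|a|$.

Since $x_j^j=x_j$, inequality \eqref{mono} for the points $x^i,x^j$ and the index $j$ gives
\[
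|a|^2+b^2\leq v\cdot V_i-v\cdot V_j\leq\lambda(b+L|a|)-\lambda_j(b-L|a|)\leq2L\lambda|a|.
\]
Hence $b\leq L\lambda<\lambda/n$, a contradiction.\done

It remains to produce admissible maps on an arbitrary manifold.

\begin{lemma}\label{collapse}
For every closed $d$-manifold $X$ there is a $C^\infty$ map $\Psi:X\to S^d$ which sends an open set of full measure diffeomorphically onto the complement of a point.
\end{lemma}

\pf Fix a Riemannian metric. The complement $O$ of the cut locus of a point is open, has full measure, and admits a diffeomorphism $\Phi:O\to\R^d$. For $k\geq1$, choose a smooth function $\chi_k$ on $(0,\infty)$ which equals $1/r$ for $r\leq1/2$, has negative derivative on $(0,k)$, and vanishes on $[k,\infty)$. The map $\Psi_k=\chi_k(|\Phi|)\Phi/|\Phi|$, extended by zero outside $O$, is smooth away from $o=\Phi^{-1}(0)$.

If $\epsilon_k>0$ tends to zero fast enough, the series $\Psi=\sum_k\epsilon_k\Psi_k$ converges with all derivatives outside $\{|\Phi|<1/4\}$. Near $o$ it is a positive multiple of $\Phi/|\Phi|^2$. It therefore defines a smooth map into $\R^d\cup\{\infty\}=S^d$ which is a local diffeomorphism at $o$. The function $\sum_k\epsilon_k\chi_k$ decreases from $\infty$ to $0$ with negative derivative. So $\Psi$ maps $O$ diffeomorphically onto $S^d\setminus\{0\}$.\done

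\noindent\textbf{Proof of Theorem \ref{unique}.} Composing the maps of Lemma \ref{collapse} with \eqref{saucer} gives admissible maps on $X_1,\dots,X_n$. They can be taken equal when the manifolds coincide. So it is enough to treat a cost \eqref{gs} built from admissible maps.

Let $u_i$ be the Lipschitz functions of Remark \ref{dual}. By Rademacher's theorem and absolute continuity, there are $\sigma$-compact sets $K_i\subset\Omega_i$ with $\mu_i(K_i)=1$, at every point of which $u_i$ is differentiable. Let $S$ be the intersection of the contact set with $K_1\times\dots\times K_n$. It is $\sigma$-compact and carries every optimal plan. The order of Subsection \ref{thin} is defined by one open and one closed condition, so its graph in $S\times S$ is $\sigma$-compact.

Each $e_j$ is injective on $K_j$. By Lemma \ref{compare}, every $i$-fibre of $S$ is therefore a chain. By Lemma \ref{chain}, chains have at most $2^n$ points and fibres have at most $2^{n-1}$. The second bound gives the assertion about graphs. Finally, Lemma \ref{least} shows that each point of $S$ is the least element of one of its fibres. Proposition \ref{peel} applies, and the optimal plan is unique.\done

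\begin{thebibliography}{99}

\bibitem{AKM} N. Ahmad, H. K. Kim and R. J. McCann, Optimal transportation, topology and uniqueness, \emph{Bull. Math. Sci.} 1 (2011), 13--32.

\bibitem{AM} M. A. Ahmadpoor and A. Moameni, Uniqueness of optimal plans for multi-marginal mass transport problems via a reduction argument, arXiv:2305.08650.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{CMN} P.-A. Chiappori, R. J. McCann and L. P. Nesheim, Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness, \emph{Econom. Theory} 42 (2010), 317--354.

\bibitem{CDD} M. Colombo, L. De Pascale and S. Di Marino, Multimarginal optimal transport maps for one-dimensional repulsive costs, \emph{Canad. J. Math.} 67 (2015), 350--368.

\bibitem{GM} W. Gangbo and R. J. McCann, Shape recognition via Wasserstein distance, \emph{Quart. Appl. Math.} 58 (2000), 705--737.

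\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch, Optimal maps for the multidimensional Monge--Kantorovich problem, \emph{Comm. Pure Appl. Math.} 51 (1998), 23--45.

\bibitem{HW} K. Hestir and S. C. Williams, Supports of doubly stochastic measures, \emph{Bernoulli} 1 (1995), 217--243.

\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Ke} H. G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.

\bibitem{KP} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, \emph{SIAM J. Math. Anal.} 46 (2014), 1538--1550.

\bibitem{KP2} Y.-H. Kim and B. Pass, Multi-marginal optimal transport on Riemannian manifolds, \emph{Amer. J. Math.} 137 (2015), 1045--1060.

\bibitem{MR} R. J. McCann and L. Rifford, The intrinsic dynamics of optimal transport, \emph{J. \'Ec. polytech. Math.} 3 (2016), 67--98.

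\bibitem{Mo} A. Moameni, Multi-marginal Monge--Kantorovich transport problems: a characterization of solutions, \emph{C. R. Math. Acad. Sci. Paris} 352 (2014), 993--998.

\bibitem{MP} A. Moameni and B. Pass, Solutions to multi-marginal optimal transport problems concentrated on several graphs, arXiv:1507.05923.

\bibitem{MoR} A. Moameni and L. Rifford, Uniquely minimizing costs for the Kantorovitch problem, \emph{Ann. Fac. Sci. Toulouse Math.} 29 (2020), 507--563.

\bibitem{OA} OpenAI, A counterexample to the Monge ansatz for the three-marginal Coulomb cost, preprint (2026), github.com/openai/math.

\bibitem{P} B. Pass, On the local structure of optimal measures in the multi-marginal optimal transportation problem, \emph{Calc. Var. Partial Differential Equations} 43 (2012), 529--536.

\end{thebibliography}

\end{document}
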